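# Overparametrized models without spurious local minima for a class of completely positive matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for minimizing $\frac12\|A-XX^T\|_F^2$ over nonnegative $n\times r$ matrices converge to critical points, which need not factorize $A$. We introduce a class of entrywise positive matrices, called diffusive, for which a normalization of the columns closes this gap. Membership is a semidefinite feasibility problem, and the class contains all irreducible symmetric inverse M-matrices. If $A$ is diffusive with condition parameter $\kappa$ and $r\ge2000\kappa^5n^4$, then every second-order critical point of the normalized model is an exact factorization. A projected gradient algorithm with curvature steps then converges linearly to a factorization from every starting point. Suppose, more restrictively, that the entrywise reciprocal of $A$ has one positive and $n-1$ negative eigenvalues. In this case we give a convex compact feasible set on which $O_\kappa(n)$ columns exclude all spurious local minima. The results apply, with $\kappa$ independent of $n$ and with high probability, to Gram matrices of $n\times m$ half-normal matrices when $m/n\to\gamma\ge6.34$.

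**Key Words.** completely positive matrices, matrix factorization, spurious local minima, projected gradient algorithm, complete Pick kernels

**AMS subject classification.** 15A23, 15B48, 65K10, 90C26

## 1 Introduction

The cone $\mathcal{CP}_n$ of *completely positive matrices* consists of the products $XX^T$ with $X\in\mathbb R_+^{n\times r}$ and $r\ge1$ (see [5]). Deciding membership in this cone is NP-hard [9], and factors are usually computed by local methods. Groetzner and Dür used alternating projections in [12], Chen, Pong, Tan and Zeng a difference-of-convex method in [8], and Lai and Yoshise Riemannian smoothing in [13]. Boţ and Nguyen proposed in [6] to minimize
$$\mathcal E(X):=\tfrac12\|A-XX^T\|_F^2$$
over the intersection of $\mathbb R_+^{n\times r}$ with a ball, and proved that their relaxed inertial projected gradient algorithm converges to a critical point.

None of these results says that a factorization is found from an arbitrary starting point. Nevertheless, in the experiments of [6] this usually happens, and it happens more often as $r$ grows. The natural explanation would be the absence of *spurious* local minimizers, that is, of local minimizers with $XX^T\ne A$. Zhang proved in [20] that there are none on the orthant when $A$ has rank one. He also constructed, for each $r\ge2$, matrices of rank two for which they exist, and suggested that normalization or balance conditions may account for the success of local methods.

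In this paper we obtain positive results for matrices of full rank, to our knowledge the first ones. Write $\oslash$ for entrywise division. We call a symmetric matrix $A$ with positive entries

- *diffusive* if there is a symmetric matrix $P$ with positive entries such that $(PA+AP)\oslash A$ is negative definite on $\{y:\sum_iy_i=0\}$;
- *of Pick type* if the matrix $(1/A_{il})$ has one positive and $n-1$ negative eigenvalues.

Matrices of Pick type are diffusive. Both properties are quantified in Section 2 by a condition parameter $\kappa$. We prove the following.

1. Let $A$ be $\kappa$-diffusive and $r\ge2000\kappa^5n^4$. Then $\mathcal E$ has no spurious local minimizer among the nonnegative matrices whose columns satisfy $x_j^TAx_j=\|A\|_F^2/r$ (Theorem 9). Projected gradient and curvature steps converge linearly to an exact factorization from every starting point, with a polynomial iteration bound (Theorem 10). Neither the model nor the algorithm uses $P$.
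2. Let $A$ be of Pick type with parameter $\kappa$. Then $\mathcal E$ has no spurious local minimizer on an explicit convex compact set, which depends on $A$ and $\kappa$, once $r\ge c(\kappa)n$ (Theorem 7). The order in $n$ is optimal, since $A$ has full rank.
3. For diffusive $A$, every nonzero spurious critical point on the plain orthant becomes a strict saddle when its columns are duplicated. It already is one if its rows are sufficiently spread out (Theorem 5).

The examples in Section 4 include inverse M-matrices, Cauchy kernel matrices, and the family (4.9) used in [6] to study the influence of $r$. They also include the random Gram matrices tested in [6], provided that the generating matrix has at least $6.34n$ columns. The choice of $2n$ columns made there is not covered.

The proofs start from two operations that preserve the orthant: mixing the rows with nonnegative weights, and multiplying the entries by positive random numbers. Together they generate a diffusion of the columns under which the expectation of $XX^T$ evolves linearly. A diffusive matrix is a stationary point of such an evolution, and the evolution decreases the Frobenius distance to it. The main work is to realize this motion with finitely many columns, with an error that vanishes together with the residual.

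Several tools have predecessors. Column splitting was studied by Liu, Wu and Wang in [17]. Dimension counts and Gaussian tangent directions are used for Burer–Monteiro factorizations in [7] and [18], and Ge, Lee and Ma control the rows of the factor in matrix completion [11]. Theorem 9 is a counterpart, under sign constraints, of the theorem of Benedetto and Fickus on the frame potential [4]. Operators of the form (2.3) occur in Lieb's work on the Hubbard model [16].

## 2 Preliminaries

### 2.1 Notations

Throughout, $n\ge2$. We denote by $\mathbf 1$ the all-ones vector and set $J:=\mathbf 1\mathbf 1^T$ and $\Pi:=I-J/n$. The entrywise product is $\circ$, the entrywise order is $\le$, and the semidefinite order is $\preceq$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We will use that $\max_{i,l}|Y_{il}|\le\|Y\|_*\le\sum_{i,l}|Y_{il}|$.

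For $X\in\mathbb R^{n\times r}$, with rows $X_i$ and columns $x_j$, we always write
$$B:=XX^T,\qquad R:=A-B,\qquad \beta:=\|R\|_*+\|R\|_F^2.$$
Then
$$\nabla\mathcal E(X)=-2RX,\qquad \nabla^2\mathcal E(X)[D,D]=\|XD^T+DX^T\|_F^2-2\langle R,DD^T\rangle.\tag{2.1}$$

The following bound on Schur multipliers is classical.

**Lemma 1.** *If $f_i,g_l$ are vectors in a Euclidean space and $Y\in\mathbb R^{n\times n}$, then*
$$\big\|(Y_{il}\langle f_i,g_l\rangle)_{i,l}\big\|_*\le\max_l\|g_l\|\cdot\big\|\operatorname{Diag}(\|f_i\|)\,Y\big\|_*.$$

*Proof.* After rescaling, it suffices to bound the left-hand side by $\|Y\|_*$ for vectors of norm at most one. If $Y=uv^T$, the matrix is a product of two matrices with Frobenius norms at most $\|u\|$ and $\|v\|$. The general case follows from the singular value decomposition. $\square$

### 2.2 Diffusive matrices and matrices of Pick type

Let $\kappa\ge1$ and let $A$ be symmetric with entries in $[1/\kappa,1]$.

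We call $A$ *$\kappa$-diffusive* if there is a symmetric $P$ with entries in $[1/(\kappa n),1/n]$ such that
$$\kappa^{-1}\|y\|^2\le-y^T\big((PA+AP)\oslash A\big)y\le\kappa\|y\|^2\qquad\forall y\perp\mathbf 1.$$

We call $A$ *$\kappa$-Pick* if there is a vector $\delta$ with entries $\delta_i\ge\kappa^{-1/2}$ such that
$$W:=J-\delta\delta^T\oslash A\quad\text{satisfies}\quad\kappa^{-1}I\preceq W\preceq\kappa I.\tag{2.2}$$
In this case $\delta_i\le1$ and $1-W_{il}=\delta_i\delta_l/A_{il}\ge1/\kappa$.

After division by its largest entry, a diffusive matrix is $\kappa$-diffusive for some $\kappa$. Likewise, a matrix of Pick type is $\kappa$-Pick for some $\kappa$. Indeed, let $\mu$ and $v$ be the Perron value and the unit Perron vector of $H:=J\oslash A$. Then $2\mu vv^T-H\succ0$, so one can take $\delta_i:=1/(\sqrt{2\mu}\,v_i)$. Complete positivity is not assumed in either definition.

**Lemma 2.** *Let $A$ be $\kappa$-diffusive. There are symmetric matrices $K$ and $Z$, with $K_{ik}\ge0$ for $i\ne k$, $|K_{ik}|\le3\kappa$ and $\kappa^{-1}I\preceq Z\preceq\kappa I$, such that the self-adjoint operator*
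$$\mathcal L(Y):=KY+YK+Z\circ Y\tag{2.3}$$
*satisfies $\mathcal L(A)=0$. Moreover, for every symmetric $Y$,*
$$\Phi(Y):=-\langle Y,\mathcal L(Y)\rangle\ge\kappa^{-3}\min_{t\in\mathbb R}\|Y\oslash A-tJ\|_F^2\ge\kappa^{-3}\min_{t\in\mathbb R}\|Y-tA\|_F^2.\tag{2.4}$$

*Proof.* Set $Z_0:=-(PA+AP)\oslash A$ and $Z:=\Pi Z_0\Pi+J/n$. The spectrum of $Z$ lies in $[1/\kappa,\kappa]$. Since $\Pi(Z_0-Z)\Pi=0$, we have $Z_0-Z=a\mathbf 1^T+\mathbf 1a^T$ for some $a$. The diagonal of this identity gives $|a_i|\le2\kappa$. The matrix $K:=P+\operatorname{Diag}(a)$ then satisfies $KA+AK=-Z\circ A$.

Let $U:=Y\oslash A$. The last identity yields
$$\langle Y,Z\circ Y\rangle=-2\sum_{i,k,l}K_{ik}A_{il}A_{kl}U_{il}^2,\qquad\langle Y,KY+YK\rangle=2\sum_{i,k,l}K_{ik}A_{il}A_{kl}U_{il}U_{kl}.$$
Symmetrizing in $i$ and $k$, we obtain
$$\Phi(Y)=\sum_{i,k,l}P_{ik}A_{il}A_{kl}(U_{il}-U_{kl})^2\ge2\kappa^{-3}\|\Pi U\|_F^2.$$
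If $t$ is the mean of the entries of $U$, then $\|U-tJ\|_F^2=\|\Pi U\|_F^2+\|JU\Pi/n\|_F^2\le2\|\Pi U\|_F^2$. The last inequality in (2.4) holds because $A_{il}\le1$. $\square$

We denote by $\nu(A)\ge1$ the smallest constant such that $\|Y\oslash A\|_*\le\nu(A)\|Y\|_*$ for all $Y$. One always has $\nu(A)\le\kappa\sqrt n$.

**Proposition 3.** *If $A$ is $\kappa$-Pick, then $A$ is $2\kappa^4$-diffusive and $\nu(A)\le2\kappa$.*

*Proof.* Take $P:=A/n$ and $y\perp\mathbf 1$. Define vectors $w_k$ by $(w_k)_i:=y_iA_{ik}/\delta_i$. Since $1/A_{il}=(1-W_{il})/(\delta_i\delta_l)$,
$$-y^T\big((PA+AP)\oslash A\big)y=\frac2n\sum_k\big(w_k^TWw_k-(\mathbf 1^Tw_k)^2\big).$$
We have $\sum_i(1-W_{ik})(w_k)_i=\delta_k\sum_iy_i=0$. Hence $\mathbf 1^Tw_k=(Ww_k)_k$, and the Cauchy–Schwarz inequality gives
$$(\mathbf 1^Tw_k)^2\le W_{kk}\,w_k^TWw_k\le(1-\kappa^{-1})\,w_k^TWw_k.$$
As $\kappa^{-2}\|y\|^2\le\|w_k\|^2\le\kappa\|y\|^2$, each summand lies between $\kappa^{-4}\|y\|^2$ and $\kappa^2\|y\|^2$. This proves the first claim.

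For the second, write $Y\oslash A=\operatorname{Diag}(\delta)^{-1}(Y-Y\circ W)\operatorname{Diag}(\delta)^{-1}$. Since $W$ is a Gram matrix of vectors of norm at most one, Lemma 1 applies. $\square$

### 2.3 Random directions under linear constraints

Let $\eta_k(X)$ be the largest Euclidean norm of a collection of at most $k$ entries from one row of $X$. When $\eta_k(X)$ is small, imposing $k$ linear constraints on each row hardly changes the effect of multiplicative noise.

**Lemma 4.** *Let $A_{ii}\le1$ for all $i$, let $\eta:=\eta_k(X)\le1$, and let $\mathcal V_1,\dots,\mathcal V_n\subseteq\mathbb R^r$ be subspaces of codimension at most $k$. There is a symmetric matrix $B'$ with*
$$\varepsilon:=\|R\circ(B-B')\|_*\le3\eta\beta\tag{2.5}$$
*and the following property. For each $z\in\mathbb R^n$ there is a random matrix $D$, vanishing wherever $X$ does, such that*
$$D_i\in\mathcal V_i,\qquad\mathbb E\,DD^T=zz^T\circ B',\qquad\mathbb E\,D_{ij}^2\le z_i^2X_{ij}^2.$$

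*Proof.* Let $F_i:=\operatorname{Diag}(X_i)$, let $\Pi_i$ be the orthogonal projection onto $\{g:F_ig\in\mathcal V_i\}^\perp$, and set $H_i:=F_i\Pi_i$. The diagonal entries of $\Pi_i$ lie in $[0,1]$ and sum to at most $k$. Therefore $\|H_i\|_F^2=\sum_jX_{ij}^2(\Pi_i)_{jj}\le\eta^2$.

For one standard Gaussian vector $g\in\mathbb R^r$, put
$$D_i:=z_iF_i(I-\Pi_i)g,\qquad B'_{il}:=\langle F_i-H_i,F_l-H_l\rangle.$$
Then $D$ has the stated properties, and
$$(B-B')_{il}=\langle F_i,H_l\rangle+\langle H_i,F_l\rangle-\langle H_i,H_l\rangle.$$
Since $\|F_i\|_F=\sqrt{A_{ii}-R_{ii}}\le1+|R_{ii}|$, we have
$$\|\operatorname{Diag}(\|F_i\|_F)R\|_*\le\|R\|_*+\|\operatorname{Diag}(|R_{ii}|)\|_F\|R\|_F\le\beta.$$
Lemma 1 gives $\varepsilon\le2\eta\beta+\eta^2\|R\|_*\le3\eta\beta$. $\square$

## 3 Optimization models with global guarantees

### 3.1 The model on the orthant

A matrix $X\ge0$ is a critical point of $\mathcal E$ on $\mathbb R_+^{n\times r}$ if $RX\le0$ and $X\circ RX=0$. We call it a *strict saddle* if $\nabla^2\mathcal E(X)[D,D]<0$ for some $D$ vanishing wherever $X$ does. Such a direction is feasible with both signs, so it can be found by an eigenvalue computation, without a copositivity test.

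**Theorem 5.** *Let $A$ be $\kappa$-diffusive and let $X\ne0$ be a critical point of $\mathcal E$ on $\mathbb R_+^{n\times r}$ with $XX^T\ne A$. The following statements hold:*

*(i) $[X\,|\,X]/\sqrt2$ is a strict saddle of $\mathcal E$ on $\mathbb R_+^{n\times2r}$;*

*(ii) if $\eta_n(X)<1/(12\kappa^6\nu(A))$, then $X$ is a strict saddle.*

*Proof.* Suppose that (i) fails. Inserting $D=\operatorname{Diag}(z)[X\,|-X]/\sqrt2$ into (2.1), for all $z$, gives $R\circ B\preceq0$. In this case we set $B':=B$ and $\varepsilon:=\eta:=0$.

Suppose instead that (ii) fails. We apply Lemma 4 with $\mathcal V_i:=\ker X$. Then $XD^T=0$, so $\langle R,DD^T\rangle\le0$, and taking expectations gives $R\circ B'\preceq0$.

In both cases, $R\circ B'\preceq0$ and (2.5) holds. By criticality, $RB\le0$ and $RB$ has zero diagonal, so $\langle RB,K\rangle\le0$. As $\mathcal L(B)=-\mathcal L(R)$,
$$\Phi(R)=2\langle RB,K\rangle+\langle R\circ B,Z\rangle\le-\kappa^{-1}\|R\circ B'\|_*+\kappa\varepsilon.\tag{3.1}$$

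Next we bound $\Phi(R)$ from below. Let $v\ge0$ be a Perron vector of $B\neq0$. From $RBv\le0$ we get $Av\le\|B\|_2v$, and summing the coordinates gives $\|B\|_2\ge n/\kappa\ge\|A\|_F/\kappa$. Since $\langle R,B\rangle=0$,
$$\min_t\|R-tA\|_F^2=\|R\|_F^2\,\|B\|_F^2/\|A\|_F^2\ge\kappa^{-2}\|R\|_F^2.$$
Thus (2.4) and (3.1) yield $\|R\|_F^2\le\kappa^6\varepsilon$ and $\|R\circ B'\|_*\le\kappa^2\varepsilon$. The identity
$$R\circ A=R\circ R+R\circ B'+R\circ(B-B'),\tag{3.2}$$
together with $\|R\circ R\|_*\le\|R\|_F^2$, shows that $\|R\circ A\|_*\le3\kappa^6\varepsilon$. Consequently,
$$\beta\le4\kappa^6\nu(A)\varepsilon\le12\kappa^6\nu(A)\eta\beta.$$
This forces $R=0$, a contradiction. $\square$

**Remark 6.** (i) Let $A$ be $\kappa$-Pick and let the entries of $X$ be at most $b/\sqrt r$. By Proposition 3, the hypothesis of Theorem 5 (ii) holds once $r>c(\kappa)b^2n$.

(ii) Theorem 5 applies to the critical points of the model in [6] that lie strictly inside the ball. If the squared radius is increased beyond $\sqrt n\|A\|_F$, all critical points do. Indeed, $-X$ is a feasible direction, so $\langle R,B\rangle\ge0$ and $\|X\|_F^2\le\sqrt n\|B\|_F\le\sqrt n\|A\|_F$.

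Thus a nonzero spurious local minimizer must have a concentrated row. The next two models prevent this.

### 3.2 A convex compact feasible set with linearly many columns

Let $A$ be $\kappa$-Pick, with $\delta$ and $W$ as in (2.2). Set $p:=2+1/\kappa$, $b:=2\kappa^2$, $m_i:=r(b\delta_i/\sqrt r)^p$ and
$$\mathcal C:=\Big\{X\in\mathbb R_+^{n\times r}:\ \sum_jX_{ij}=\sqrt r\,\delta_i,\quad\sum_jX_{ij}^p\le m_i\quad\forall i\Big\}.$$
This set is convex and compact, and it contains $X^\circ:=\delta\mathbf 1^T/\sqrt r$.

**Theorem 7.** *Let $A$ be $\kappa$-Pick and $r>(66\kappa^6)^{4\kappa+2}(n+2)$. Then every local minimizer $X$ of $\mathcal E$ on $\mathcal C$ satisfies $XX^T=A$.*

*Proof.* Let $V:=X^\circ-X$. Moving a single row along $V_i$ is feasible, so
$$w_i:=-\frac{\langle(RX)_i,V_i\rangle}{1-1/b}\ge0.$$
If $\sum_jX_{ij}^p=m_i$, then Hölder's inequality gives
$$\sum_jX_{ij}^{p-1}V_{ij}\le-(1-1/b)m_i.\tag{3.3}$$

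We first derive a second-order condition. Let $D$ vanish wherever $X$ does and satisfy
$$DX^T=0,\qquad D\mathbf 1=0,\qquad\sum_jX_{ij}^{p-1}D_{ij}=0\quad\forall i.\tag{3.4}$$
Set $q_i:=m_i^{-1}\sum_jX_{ij}^{p-2}D_{ij}^2$, choose $\theta_i>(p-1)q_i/(2-2/b)$, and consider
$$X(t):=X+tD+t^2\operatorname{Diag}(\theta)V.$$
For small $t$ this matrix is nonnegative and has the prescribed row sums. In a row whose inequality constraint is active,
$$\sum_jX_{ij}(t)^p=m_i+pt^2\Big(\theta_i\sum_jX_{ij}^{p-1}V_{ij}+\tfrac{p-1}2m_iq_i\Big)+o(t^2),$$
and the bracket is negative by (3.3). Hence $X(t)\in\mathcal C$ for small $t$. Moreover,
$$\mathcal E(X(t))=\mathcal E(X)-t^2\Big(\langle R,DD^T\rangle-(2-2/b)\sum_i\theta_iw_i\Big)+O(t^3).$$
Using local minimality and letting each $\theta_i$ decrease to its lower bound, we obtain
$$\langle R,DD^T\rangle\le(p-1)\sum_iw_iq_i.\tag{3.5}$$

The conditions (3.4) impose $n+2$ linear constraints on each row. By Hölder's inequality and the choice of $r$,
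$$\eta:=\eta_{n+2}(X)\le b\Big(\frac{n+2}r\Big)^{\frac12-\frac1p}=2\kappa^2\Big(\frac{n+2}r\Big)^{\frac1{4\kappa+2}}<\frac1{33\kappa^4}.$$
The random directions of Lemma 4 satisfy $\mathbb E\,q_i\le z_i^2$. Taking expectations in (3.5) therefore shows that
$$Y:=(p-1)\operatorname{Diag}(w)-R\circ B'\succeq0.$$

We now use the Pick property. By (2.2), $VX^T=\delta\delta^T-B=R-W\circ R-W\circ B$. Pairing this with $R$ gives
$$\sum_{i,l}(1-W_{il})R_{il}^2+\Big(1-\frac1b\Big)\sum_iw_i=\langle R\circ B,W\rangle\le(p-1)\sum_iW_{ii}w_i-\frac{\operatorname{trace}(Y)}\kappa+\kappa\varepsilon.$$
Here $1-W_{il}\ge1/\kappa$ and $(p-1)W_{ii}\le1-\kappa^{-2}$, so
$$\frac{\|R\|_F^2}\kappa+\frac1{2\kappa^2}\sum_iw_i+\frac{\operatorname{trace}(Y)}\kappa\le\kappa\varepsilon.$$
It follows from (3.2) that
$$\|R\circ A\|_*\le\|R\|_F^2+2\sum_iw_i+\operatorname{trace}(Y)+\varepsilon\le5\kappa^3\varepsilon.$$
Since $\nu(A)\le2\kappa$, we conclude that $\beta\le11\kappa^4\varepsilon\le33\kappa^4\eta\beta$. Hence $R=0$. $\square$

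### 3.3 The model with normalized columns

For the rest of Section 3 we assume that
$$A\text{ is }\kappa\text{-diffusive}\qquad\text{and}\qquad r\ge2000\kappa^5n^4.\tag{3.6}$$
Set $h:=\|A\|_F^2/r$. We minimize $\mathcal E$ over the compact set
$$\mathcal S:=\{X\in\mathbb R_+^{n\times r}:x_j^TAx_j=h\quad\forall j\}.$$
This is a columnwise variant of the sphere constraint suggested in [6, Section 5].

The letter $C$ will stand for a quantity $r^c$, where $c$ is an absolute constant that may change between occurrences. In particular, $\kappa,n,1/h\le C$. On $\mathcal S$ we have $h\le(\mathbf 1^Tx_j)^2\le\kappa h$ and $\langle R,A\rangle=0$.

For $Y\ge0$ without zero columns, let $\Theta(Y)\in\mathcal S$ have columns $y_j\sqrt{h/y_j^TAy_j}$, and put $f:=\mathcal E\circ\Theta$. For $X\in\mathcal S$ define
$$\lambda_j:=x_j^TRx_j/h,\qquad S_j:=R-\lambda_jA,\qquad G:=[S_1x_1|\cdots|S_rx_r].$$
Differentiation gives $\nabla f(X)=-2G$.

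Let $\mathcal T(X)$ be the space of matrices $\Xi$ for which $D:=X\circ\Xi$ satisfies $XD^T+DX^T=0$ and $x_j^TAd_j=0$ for all $j$. We measure first- and second-order criticality by
$$\chi:=\max\{\langle G,V\rangle:X+V\ge0,\ \|V\|_F\le1\},$$
$$\omega:=\max\Big\{\sum_jd_j^TS_jd_j:\ D=X\circ\Xi,\ \Xi\in\mathcal T(X),\ \|\Xi\|_F\le1\Big\}.\tag{3.7}$$

Let $D$ be admissible in (3.7) and $|t|\le1/2$. Then $X+tD\ge X/2$ and $e_j:=d_j^TAd_j/h\in[-1,1]$. The Gram matrix of $\Theta(X+tD)$ is
$$\sum_j\frac{(x_j+td_j)(x_j+td_j)^T}{1+t^2e_j}=B+t^2\sum_j(d_jd_j^T-e_jx_jx_j^T)+\Delta,\qquad\|\Delta\|_F\le C|t|^3.$$
Consequently,
$$f(X+tD)\le\mathcal E(X)-t^2\sum_jd_j^TS_jd_j+C|t|^3\|R\|_F+Ct^4.\tag{3.8}$$

We call $X$ *second-order critical* if $\chi=\omega=0$. By the formula for $\nabla f$ and by (3.8), every local minimizer on $\mathcal S$ has this property. The central estimate is the following global error bound.

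**Lemma 8.** *Under (3.6), every $X\in\mathcal S$ satisfies $\|R\|_F\le C(\chi+\omega)$.*

*Proof.* Let $U:=R\oslash A$ and $M:=\max_{i,l}|U_{il}|$. Since $\langle R,A\rangle=0$, we have
$$M\le\operatorname{osc}U:=\max_{i,l}U_{il}-\min_{i,l}U_{il}.$$
Each $\lambda_j$ is a weighted average of the entries of $U$, so $|\lambda_j|\le M$. Set
$$Q_j:=\operatorname{Diag}(x_j)S_j\operatorname{Diag}(x_j),\qquad\Gamma:=\sum_j\|Q_j\|_*.$$
The entries of $Q_j$ are $A_{il}X_{ij}X_{lj}(U_{il}-\lambda_j)$. Hence
$$\|Q_j\|_*\le2Mh,\qquad\sum_jX_{ij}X_{lj}|U_{il}-\lambda_j|\le\kappa\Gamma\quad\forall i,l.\tag{3.9}$$

*Step 1: most $Q_j$ are almost negative semidefinite.* We have $\mathbf 1^TQ_j\mathbf 1=0$ and
$$\|Q_j\mathbf 1\|=\|x_j\circ S_jx_j\|\le\langle G,X\circ\operatorname{sign}G\rangle\le C\chi.$$
Let $\pi_j:=(x_j\circ Ax_j)/h$, a probability vector, and $T_j:=I-\mathbf 1\pi_j^T$. Then
$$\pi_j^TT_j=0,\qquad\|T_j\|_2\le2\sqrt n,\qquad\|T_j^TQ_jT_j-Q_j\|_2\le2\|Q_j\mathbf 1\|\le C\chi.$$

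Put $N:=n(n+1)/2$. Suppose that for $N+1$ indices $j$ there are unit vectors $\xi_j$ with $\xi_j^TT_j^TQ_jT_j\xi_j>4n\omega$. Let $\Xi$ have columns $c_jT_j\xi_j$ at these indices and zero columns elsewhere. Then $D=X\circ\Xi$ satisfies $x_j^TAd_j=0$ for all $j$.

The condition $XD^T+DX^T=0$ consists of $N$ homogeneous linear equations in the $c_j$, so it has a solution with $\sum_jc_j^2=1$. For this solution, $\Xi\in\mathcal T(X)$, $\|\Xi\|_F^2\le4n$ and $\sum_jd_j^TS_jd_j>4n\omega$. This contradicts (3.7).

Thus, with at most $N$ exceptions, $Q_j\preceq\zeta I$, where $\zeta:=4n\omega+C\chi$.

*Step 2: an upper bound for $\Phi(R)$ and $\Gamma$.* Since $\mathcal L$ is self-adjoint and $\mathcal L(A)=0$, the multipliers $\lambda_j$ cancel in the identity
$$\Phi(R)=\langle\mathcal L(R),B\rangle=\sum_j\langle S_j,\mathcal L(x_jx_j^T)\rangle=2\langle G,KX\rangle+\sum_j\langle Q_j,Z\rangle.$$
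This cancellation is the reason for normalizing the columns with the form $x^TAx$. As $X+KX/(3\kappa)\ge0$, we have $\langle G,KX\rangle\le C\chi$.

If $Q_j\preceq\zeta I$, then
$$\langle Q_j,Z\rangle\le\kappa n\zeta-\kappa^{-1}\operatorname{trace}(\zeta I-Q_j),\qquad\|Q_j\|_*\le n\zeta+\operatorname{trace}(\zeta I-Q_j).$$
So $\langle Q_j,Z\rangle+\|Q_j\|_*/\kappa\le2\kappa n\zeta$. For an exceptional index, the same quantity is at most $4\kappa Mh$ by (3.9). Summing over $j$ and using $Nh\le n^4/r$, we get
$$\Phi(R)+\frac\Gamma\kappa\le\frac{4\kappa n^4}rM+C(\chi+\omega).\tag{3.10}$$

*Step 3: a lower bound.* We claim that
$$M\le208\kappa^4\big(\Phi(R)+\Gamma/\kappa\big).\tag{3.11}$$
If $M\ge1/2$, then (2.4) gives $\Phi(R)\ge(\operatorname{osc}U)^2/(2\kappa^3)\ge M/(4\kappa^3)$, which suffices.

If $M<1/2$, then $1/(2\kappa)\le B_{il}\le3/2$. By (3.9) and the Cauchy–Schwarz inequality,
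$$\begin{aligned}B_{il}|U_{il}-U_{ii}|&\le\sum_jX_{ij}X_{lj}|U_{il}-\lambda_j|+\Big(\sum_jX_{ij}^2|U_{ii}-\lambda_j|\Big)^{1/2}\Big(2M\sum_jX_{lj}^2\Big)^{1/2}\\&\le\kappa\Gamma+\sqrt{3\kappa\Gamma M}.\end{aligned}$$
Any two entries $U_{il}$ and $U_{km}$ are joined by the four-step chain $U_{il},U_{ii},U_{ik},U_{kk},U_{km}$. Therefore
$$M\le8\kappa^2\Gamma+8\kappa\sqrt{3\kappa\Gamma M}\le8\kappa^2\Gamma+M/2+96\kappa^3\Gamma.$$
This gives $M\le208\kappa^3\Gamma$ and proves (3.11).

Combining (3.10) and (3.11), we obtain
$$M\le\frac{832\kappa^5n^4}{r}M+C(\chi+\omega).$$
The first term is at most $M/2$ by (3.6). Since $\|R\|_F\le nM$, the proof is complete. $\square$

Our main result is an immediate consequence.

**Theorem 9.** *Let $A$ be $\kappa$-diffusive and $r\ge2000\kappa^5n^4$. Then every second-order critical point of $\mathcal E$ on $\mathcal S$, and in particular every local minimizer, satisfies $XX^T=A$.*

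Since $\mathcal S$ is compact, diffusive matrices are completely positive. They form an open set, so they lie in the interior of $\mathcal{CP}_n$ and have full rank.

### 3.4 A projected gradient algorithm with curvature steps

**Algorithm 1.**

**Input:** a starting point $X^0\in\mathcal S$ and a parameter $\Lambda>0$.

**Main iterate:** for $k=0,1,\dots$

*Step 1.* At $X^k$, compute $G$, $\omega$ and a maximizer $D$ in (3.7). Set
$$Y^k:=\Theta\big(\max\{X^k+G/\Lambda,0\}\big),\qquad\widetilde Y^k:=\Theta\big(X^k+\sqrt{\omega/\Lambda}\,D\big).$$

*Step 2.* Let $X^{k+1}$ be whichever of $Y^k$ and $\widetilde Y^k$ has the smaller value of $\mathcal E$.

The gradient step is explicit, and (3.7) is a symmetric eigenvalue problem on $\mathcal T(X^k)$.

**Theorem 10.** *There is an absolute constant $c_0$ with the following property. Assume (3.6) and let $\Lambda\ge r^{c_0}$. For every $X^0\in\mathcal S$, Algorithm 1 is well defined and*
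$$\mathcal E(X^k)\le(1-\Lambda^{-2})^k\,\mathcal E(X^0)\qquad\forall k\ge0.$$
*The iterates converge R-linearly to some $X^*\ge0$ with $A=X^*(X^*)^T$.*

*Proof.* Fix $X=X^k$. On the convex set
$$\Omega:=\{Y\ge0:\|Y-X\|_F\le\tfrac12\sqrt{h/n}\}$$
we have $y_j^TAy_j\ge h/(4\kappa)$. These are the only denominators in $\Theta$ and $f$, so the first two derivatives of both maps are bounded by $C$ on $\Omega$. Also $\|R\|_F\le C$, and each of $\|G\|_F$, $\chi$ and $\omega$ is at most $C\|R\|_F$. We fix one value of $C$ that is valid in these bounds, in (3.8) and in Lemma 8, and then take $c_0$ sufficiently large.

The point $Y:=\max\{X+G/\Lambda,0\}$ lies in $\Omega$ and satisfies
$$f(Y)\le\mathcal E(X)-2\langle G,Y-X\rangle+\Lambda\|Y-X\|_F^2.$$
It minimizes the right-hand side over the orthant. Comparing it with $X+(\chi/\Lambda)V$, where $V$ attains $\chi$, gives
$$\mathcal E(Y^k)\le\mathcal E(X)-\chi^2/\Lambda.$$

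Put $t:=\sqrt{\omega/\Lambda}\le C/\sqrt\Lambda\le1/2$. If $\omega>\chi$, then $\|R\|_F\le2C\omega$ by Lemma 8, and (3.8) gives
$$\mathcal E(\widetilde Y^k)\le\mathcal E(X)-\frac{\omega^2}\Lambda\Big(1-2C^2t-\frac C\Lambda\Big)\le\mathcal E(X)-\frac{\omega^2}{2\Lambda}.$$
In all cases, therefore,
$$\mathcal E(X)-\mathcal E(X^{k+1})\ge\frac{\max\{\chi,\omega\}^2}{2\Lambda}\ge\frac{\mathcal E(X)}{4C^2\Lambda}\ge\frac{\mathcal E(X)}{\Lambda^2}.$$
Finally, $\|X^{k+1}-X^k\|_F$ is bounded by a fixed multiple of $\|R\|_F+\|R\|_F^{1/2}$, and hence by a geometrically decreasing sequence. $\square$

For $r=\lceil2000\kappa^5n^4\rceil$ and $\Lambda=r^{c_0}$, the number of iterations needed to reach $\mathcal E\le\epsilon$ is thus polynomial in $n$, $\kappa$ and $\log(1/\epsilon)$.

Curvature steps can be avoided if one gives up the rate and a null set of starting points. We use the standard substitution of squared variables (see [15]). Let $\mathcal M$ be the manifold of $n\times r$ matrices with unit columns, and let $F(U):=f(U\circ U)$.

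**Corollary 11.** *Assume (3.6). Let $U^{k+1}$ be obtained by scaling the columns of $U^k-s\nabla F(U^k)$ to unit length. For every sufficiently small $s>0$ and almost every $U^0\in\mathcal M$, the sequence $\Theta(U^k\circ U^k)$ converges to a nonnegative factor of $A$.*

*Proof.* The function $F$ is rational, smooth near $\mathcal M$, and invariant under column scalings. For small $s$, each step has length comparable to $s\|\nabla F(U^k)\|_F$ and decreases $F$ by at least $s\|\nabla F(U^k)\|_F^2/2$. By the convergence theorem for bounded descent sequences of semialgebraic functions [2, Theorem 2.9], the iterates converge to a critical point $U$.

For small $s$ the iteration is a local diffeomorphism of $\mathcal M$. For such a map, the points attracted to fixed points whose Jacobian has an eigenvalue of modulus greater than one form a null set [14, Theorem 2]. Thus $\nabla^2F(U)\succeq0$ for almost every $U^0$.

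Rescale the columns of $U$ so that $X:=U\circ U\in\mathcal S$. Then $0=\nabla F(U)=-4U\circ G$. At a zero entry of $U$, the corresponding second derivative is $-4G_{ij}\ge0$. Hence $\chi=0$. Applying (3.8) along the curve with entries $U_{ij}\sqrt{1+t\Xi_{ij}}$ gives $\omega=0$, and Theorem 9 applies. $\square$

## 4 Particular instances

### 4.1 Some diffusive matrices

**Example 1.** Let $A^{-1}$ be an irreducible symmetric nonsingular M-matrix, so that $A$ has positive entries. For $s$ large and $\epsilon>0$ small, $P:=sI-A^{-1}+\epsilon J$ has positive entries and
$$(PA+AP)\oslash A=2sJ-2\operatorname{Diag}(1/A_{ii})+O(\epsilon).$$
Thus $A$ is diffusive. This covers the kernel $(I+L)^{-1}$ for the Laplacian $L$ of any connected weighted graph.

**Example 2.** Let $A$ be symmetric and nonsingular with positive entries, and suppose that $H:=J\oslash A$ has exactly one positive eigenvalue. This is the McCullough–Quiggin criterion for complete Pick kernels, in the form given in [1].

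For $y\perp\mathbf 1$, let $v_k$ be the $k$th column of $\operatorname{Diag}(y)A$. Then $(Hv_k)_k=0$ and $H_{kk}>0$. The signature of $H$ implies $v_k^THv_k\le0$, with equality only if $Hv_k=0$. Hence
$$y^T(A^2\oslash A)y=\sum_kv_k^THv_k\le0.$$
Equality forces $H\operatorname{Diag}(y)A=0$, and so $y=0$. Thus $A$ is diffusive with $P=A$.

Instances are the Hilbert matrix and the Cauchy kernel $1/(1+\|p_i-p_l\|^2)$ on any distinct points of a Euclidean space. In both cases $H$ is negative semidefinite on $\mathbf 1^\perp$. The parameter $\kappa$ in Examples 1 and 2 can be large.

**Example 3.** The test matrix in [6, (4.9)] is $A_n=J+\operatorname{Diag}(n-2,1,\dots,1)$. For $n\ge3$, the matrix $A_n/(n-1)$ is $(n-1)$-Pick, with $\delta=\mathbf 1/\sqrt{n-1}$ and $W=\operatorname{Diag}(\frac{n-2}{n-1},\frac12,\dots,\frac12)$.

### 4.2 Random Gram matrices

**Proposition 12.** *Let $B_0\in\mathbb R^{n\times m}$ have independent standard Gaussian entries, and let*
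$$m/n\to\gamma>\big(1-\sqrt{1-2/\pi}\big)^{-2}=6.338\ldots$$
*There is $\kappa=\kappa(\gamma)$ such that $|B_0||B_0|^T/(2m)$ is $\kappa$-Pick with probability tending to one.*

*Proof.* Put $\rho:=2/\pi$, $\sigma^2:=1-\rho$ and $A:=|B_0||B_0|^T/m$. Let $\delta$ be the vector of row means of $|B_0|$, and set $\Sigma:=A-\delta\delta^T$. Let $\Sigma^0:=YY^T/m$, where $Y_{ij}:=|(B_0)_{ij}|-\sqrt\rho$. Then
$$\Sigma=\Sigma^0-(\delta-\sqrt\rho\,\mathbf 1)(\delta-\sqrt\rho\,\mathbf 1)^T.$$

We use three known limits in probability. They hold for independent, identically distributed entries with variance $\sigma^2$ and finite moments of all orders:

- $\|\Sigma^0\|_2\to\sigma^2(1+\gamma^{-1/2})^2$, see [3];
- $\lambda_{\min}(\Sigma)\to\sigma^2(1-\gamma^{-1/2})^2$, see [19];
- $\|\Sigma^0\circ\Sigma^0-\sigma^4I-\sigma^4J/m\|_2\to0$, by [10, Theorem 2.1] for the kernel $t\mapsto t^2$.

By Bernstein's inequality, with probability tending to one, all $\delta_i-\sqrt\rho$ and all entries of $\Sigma^0-\sigma^2I$ are $O(\tau)$, where $\tau:=\sqrt{\log n/n}$.

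The matrix $W^0:=J-\delta\delta^T\oslash A$ has entries $c_{il}/(1+c_{il})$, where $c_{il}:=\Sigma_{il}/(\delta_i\delta_l)$. Therefore
$$W^0_{il}=c_{il}-(\Sigma^0_{il})^2/\rho^2+O(\tau^3)\quad(i\ne l),\qquad W^0_{ii}=c_{ii}-\sigma^4/\rho+O(\tau).$$
Set $\epsilon_n:=\sigma^4/(\rho^2m)$. Since $n\tau^3\to0$, we obtain in spectral norm
$$W^0=(\Sigma-\sigma^4I)/\rho-\epsilon_nJ+o(1).$$
Replacing $\delta$ by $\delta/\sqrt{1+\epsilon_n}$ turns $W^0$ into
$$W=\frac{W^0+\epsilon_nJ}{1+\epsilon_n}=\frac{\Sigma-\sigma^4I}\rho+o(1).$$
The assumption on $\gamma$ gives $(1-\gamma^{-1/2})^2>\sigma^2$. So the spectrum of $W$ stays in a compact subinterval of $(0,\infty)$. The entries of $A$ converge uniformly to $\rho$ or $1$, and those of $\delta$ to $\sqrt\rho$. Dividing $A$ by $2$ and $\delta$ by $\sqrt2$ completes the proof. $\square$

For these matrices, Theorem 7 excludes spurious local minimizers with $r=O_\gamma(n)$ columns.

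### 4.3 The role of the assumptions

**Example 4.** It is not enough that $r$ be large enough for a factorization to exist. Let $X$ be the $n\times n(n-1)/6$ incidence matrix of a Steiner triple system, $n\ge7$, and let $A:=((2n-3)I+3J)/4$. This matrix is of Pick type, and its square root is a positive factor with $n$ columns.

Here $R=(3I-J)/4$, so $RX$ vanishes on the support of $X$ and is negative elsewhere. Each pair of points lies in exactly one triple. Hence $\|XD^T+DX^T\|_F^2\ge2\|D\|_F^2$ whenever $D$ vanishes off the support of $X$, and (2.1) gives $\nabla^2\mathcal E(X)[D,D]\ge\|D\|_F^2/2$. Thus $X$ is a strict spurious local minimizer on the orthant.

All $x_j^TAx_j$ are equal, and on $\mathcal S$ the objective differs from $\|XX^T\|_F^2/2$ by a constant. By homogeneity, $\Theta(X)$ is also a spurious local minimizer on $\mathcal S$. Note that $\kappa$ grows with $n$ in this example.

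**Example 5.** The hypothesis on $\eta_n(X)$ in Theorem 5 (ii) cannot be replaced by a lower bound on $r$. Let $A=I+J$, $n\ge3$ and $a:=\sqrt{n/(n-1)}$. Let the first column of $X$ be $(1/a,a,\dots,a)^T$. Let the other $r-1\ge1$ columns be positive multiples of $(1,0,\dots,0)^T$, chosen so that $B_{11}=2$.

Then $R=0\oplus(I-J/(n-1))\ne0$ and $RX=0$. Suppose that $D$ vanishes wherever $X$ does, and let $d$ consist of the last $n-1$ entries of its first column. By (2.1), $\nabla^2\mathcal E(X)[D,D]\ge(2n-2)\|d\|^2$. So $X$ is not a strict saddle, however large $r$ is.

## 5 Further perspectives

The bounds on $r$ proved here are far larger than the values used in practice. It would be interesting to know whether $O_\kappa(n)$ columns also suffice on $\mathcal S$, as they do on $\mathcal C$ for matrices of Pick type.

We have not shown that the relaxed inertial algorithm of [6], in its original form, avoids the saddles identified above. Theorem 10 uses curvature steps, and Corollary 11 uses a change of variables.

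Finally, our results cover neither the boundary of $\mathcal{CP}_n$ nor the random matrices with $m=2n$. For the latter, one could try noise that depends nonlinearly on the entries. The evolution of $XX^T$ would then involve other statistics of the columns, so a substitute for Lemma 2 would be needed.
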